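# Quadratic Weighted Automata and Hidden Markov Models: Optimal Rate of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic weighted automaton (QWA) defines a distribution on strings by squaring a rational series. Some hidden Markov models are computed by no QWA. We determine how many states are needed to approximate them. For every fixed $r\ge2$, approximating $r$-state hidden Markov models within $\varepsilon$ requires $\Theta(\log^{2r-2}(1/\varepsilon))$ states in the worst case, when the expected length is at most $1/\varepsilon$. The upper bound needs no assumption of mixing, positivity or conditioning, and does not depend on the alphabet. The lower bound holds over two letters, for all real weights and all choices of signs of the square root. It rests on an arithmetic fact: an automaton whose absolute value varies slowly has constant sign on a fine lattice. We also give a bound which is subexponential in $r$, and a guarantee for the quadratic spectral algorithm on targets which are not QWAs.

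**Keywords:** weighted automata, hidden Markov models, Born machines, density estimation.

## 1. Introduction

We consider the representation of a distribution $p$ on the set $\Sigma^*$ of strings over a finite alphabet. The standard models are Hidden Markov Models (HMMs), taken here in the form of Probabilistic Automata (PAs). Spectral methods estimate them consistently (Hsu et al. (2009)), but return a weighted automaton (WA) which may assign negative values to some strings.

Bailly (2011) avoided this difficulty by fitting a WA to $\sqrt p$ and squaring it. The resulting QWAs are now also known as uniform real Born machines. His analysis assumes that $\sqrt p$ is rational. This holds for deterministic PAs, but not for general HMMs, and his experiment uses an HMM which no QWA computes. Whether QWAs can replace HMMs is therefore a question of approximation.

Later work has mostly concerned exact representation. Glasser et al. (2019) and Srinivasan et al. (2020) separated HMMs from Born machines. Loconte et al. (2025) and Wang and Van den Broeck (2025) proved exponential separations for probabilistic circuits. On the positive side, $\sqrt p$ is a matrix product state when the automaton is deterministic (Yang et al. (2018)). Sundar and Elliott (2026) treat a general HMM by enlarging its alphabet to make it deterministic. These results do not give the number of states that a single square needs on the original alphabet.

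We determine this number, up to a constant factor, for every fixed number $r$ of hidden states. It is $\Theta(\log^{2r-2}(1/\varepsilon))$. In particular, a given $r$-state HMM is within $O(\exp(-cD^{1/(2r-2)}))$ of a QWA with $D$ states. The upper bound is short. The difficulty lies in the lower bound, because a QWA may choose the sign of $\sqrt{p(w)}$ separately for every string $w$. The singular values of the Hankel matrix of $\sqrt p$ say nothing about the other choices. We show that, in the worst case, they save at most a constant factor.

When $r$ grows our answer is partial. We prove that $\exp(\tilde O(r^{1/3}))$ states suffice, and that no polynomial number suffices for nonnegative roots.

Section 2 contains the preliminaries. In section 3 we state the main theorem and prove the upper bound. Sections 4 and 5 treat singular values and signs, and section 6 combines them into the lower bound. Section 7 addresses large $r$, and section 8 the spectral algorithm and the likelihood. We conclude in section 9.

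## 2. Preliminaries

### 2.1. Tools

A WA with $D$ states computes a series
$$f(w_1\dots w_n)=\boldsymbol I^\top M_{w_1}\cdots M_{w_n}\boldsymbol T,$$
where the $M_x$ are real $D\times D$ matrices. In a PA all parameters are nonnegative, $\boldsymbol I$ sums to one, and the outgoing and terminal weights of each state sum to one. We only consider PAs which compute a probability distribution $p$. We write $\ell=1+\mathbb E_p|w|$, which is finite.

The norm $\|\cdot\|$ is that of $\ell^2(\Sigma^*)$, and $\dot uf$ is the residual $v\mapsto f(uv)$. If $0<\|f\|<\infty$, the *QWA with $D$ states* associated with $f$ is the distribution $p_f=f^2/\|f\|^2$. The usual comparisons between Hellinger distance and total variation give, for $\varepsilon<1$,
$$\|\sqrt p-f\|\le\varepsilon\ \Rightarrow\ \mathrm{TV}(p,p_f)\le\varepsilon,\qquad \Big\|\sqrt p-\tfrac{|f|}{\|f\|}\Big\|^2\le2\,\mathrm{TV}(p,p_f).\tag{1}$$

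We use three known results.

- **(M)** (Markov's inequality.) A polynomial of degree at most $M$, bounded in modulus by $B$ on an interval of length $J$, has derivative at most $2M^2B/J$ in modulus there.
- **(BM)** (Blanksby and Montgomery (1971).) There is an absolute $c>0$ with the following property. Every nonzero algebraic integer of degree at most $m$ is a root of unity, or has a conjugate of modulus at least $1+c/m^3$.
- **(DT)** (Beals et al. (2001), improving Nisan and Szegedy (1994).) If a function $\{0,1\}^n\to\{\pm1\}$ is everywhere within $1/3$ of a real polynomial of degree $k$, it has a decision tree of depth $O(k^6)$.

### 2.2. Hankel Matrix

The Hankel matrix of a series $g$ is $H_g(u,v)=g(uv)$. Its rank is at most $D$ if a $D$-state WA computes $g$. Let $e_D(H)$ be the Frobenius distance from $H$ to the matrices of rank at most $D$. The next lemma is the tensor-train truncation argument (Oseledets (2011)), written for strings of unbounded length. See Balle et al. (2019) for a related bound.

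**Lemma 1** *If $\|H_g\|_F<\infty$, some $D$-state WA $f$ satisfies $\|g-f\|\le e_D(H_g)$.*

**Proof** Let $\Pi$ be the orthogonal projection on the first $D$ right singular vectors of $H_g$. Define $f(w_1\dots w_n)$ as the value of $\Pi\dot w_n\cdots\Pi\dot w_1\Pi g$ at the empty string. This is a WA whose state space is the range of $\Pi$.

Let $\Pi_t$ be the orthogonal projection of $\ell^2(\Sigma^*)$ which keeps the values on strings shorter than $t$, and applies $\Pi$ to each residual by a string of length $t$. Then $\Pi_t\cdots\Pi_0g$ converges pointwise to $f$, and $\sum_t\|g-\Pi_tg\|^2=e_D(H_g)^2$. For any $g'$,
$$\|g-\Pi_tg'\|^2\le\|g-\Pi_tg\|^2+\|g-g'\|^2.$$
Induction and Fatou's lemma give the result. ■

## 3. QWA Expressiveness

**Theorem 2** *For every $r\ge2$ there are $c_r,C_r>0$ such that the following holds for all sufficiently small $\varepsilon$.*

1. *Every $r$-state PA with $\ell\le1/\varepsilon$, over any alphabet, is within total variation $\varepsilon$ of a QWA with at most $C_r\log^{2r-2}(1/\varepsilon)$ states.*
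2. *There is an $r$-state PA with $\ell\le1/\varepsilon$, over two letters, such that every QWA within total variation $\varepsilon$ of it has at least $c_r\log^{2r-2}(1/\varepsilon)$ states.*

We first reduce the upper bound to a kernel on the simplex. Write $p(uv)=\sum_{i=1}^ra_i(u)b_i(v)$ with the forward and backward probabilities. For a reachable state $i$, $b_i$ is a distribution. For the other states $a_i=0$, and we take any distribution as $b_i$. Then
$$\mu(u)=\frac1\ell\sum_ia_i(u),\qquad\nu(v)=\frac1r\sum_ib_i(v)$$
are distributions. Normalize $a(u)$ and $b(v)$ into probability vectors $x_u$ and $y_v$, omitting zero rows and columns. We obtain
$$p(uv)=\ell r\,\mu(u)\nu(v)\langle x_u,y_v\rangle.$$

For $0<\varepsilon<1$ put
$$\delta=\varepsilon/\sqrt{\ell r},\qquad L=\lceil\log_2(4/\delta^2)\rceil.$$
To prove $e_D(H_{\sqrt p})\le\varepsilon$, it suffices to approximate $\sqrt{\langle x,y\rangle}$ within $\delta$ in $L^2(\mu\otimes\nu)$ by a kernel of rank $D$.

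**Proposition 3** *For every $r$-state PA, $e_D(H_{\sqrt p})\le\varepsilon$ with*
$$D=r(L+1)^{r-1}\binom{L+r-1}{r-1}.$$

**Proof** We use Taylor expansions on dyadic cells, as in the theory of hierarchical matrices (Hackbusch (2015)).

Add $2^{-L}$ to each coordinate of $x$. This changes $\sqrt{\langle x,y\rangle}$ by at most $2^{-L/2}\le\delta/2$. Write the new vector as $tz$, where $t\le2$ is its largest coordinate. Let $c_i\in\{2^{-L},\dots,1\}$ be the least power of two which is at least $z_i$. Classify the rows by the vector $c$ and the first index at which $z$ equals one. There are at most $r(L+1)^{r-1}$ classes.

Since $0\le c-z\le c/2$ and $y\ge0$,
$$\sqrt{\langle tz,y\rangle}=\sqrt{t\langle c,y\rangle}\,\sqrt{1-\theta},\qquad\theta=\frac{\langle c-z,y\rangle}{\langle c,y\rangle}\in[0,1/2].$$
Truncating the series of $\sqrt{1-\theta}$ at degree $L$ changes this value by at most $2^{-L}\le\delta/2$. Within one class, the result is $\sqrt t$ times a polynomial of degree at most $L$ in the $r-1$ free coordinates of $z$. Its coefficients depend only on $y$. Its rank is therefore at most $\binom{L+r-1}{r-1}$. ■

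Part 1 of Theorem 2 follows from Proposition 3, Lemma 1 and (1). The next three sections prove part 2. In them $d=r-1$, and constants may depend on $r$.

## 4. Singular Values

For $z\in\mathbb R^d$ define
$$G(z)=\Big(1+\sum_je^{z_j}\Big)^{1/2},\qquad E(z)=\frac{\exp\big(\frac1{2r}\sum_jz_j\big)}{G(z)}.$$

**Proposition 4** *There is $c>0$ such that, for large $N$, the integral operator with kernel $E(\alpha+\beta)$ on $L^2([-2N,2N]^d)$ has at least $cN^{2d}$ singular values greater than or equal to $e^{-N}$.*

**Proof** The maximum of the $r$ numbers $0,z_1,\dots,z_d$ exceeds their mean by at least $\|z\|_\infty/r$. Hence $E(z)\le\exp(-\|z\|_\infty/2r)$. After the substitution $t_j=e^{z_j}$, Dirichlet's integral gives the Fourier transform
$$\widehat E(\xi)=\frac1{\Gamma(1/2)}\,\Gamma\Big(\frac1{2r}+i\sum_j\xi_j\Big)\prod_j\Gamma\Big(\frac1{2r}-i\xi_j\Big).$$
By Stirling's formula, $|\widehat E(\xi)|\ge c_1e^{-C_1|\xi|}$.

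For a small constant $\kappa>0$, let $V$ be spanned by the functions
$$\prod_j\sin\frac{\pi k_j(\beta_j+N)}{2N},\qquad1\le k_j\le2\kappa N^2/\pi,$$
on $[-N,N]^d$, extended by zero. Its dimension is $\lfloor2\kappa N^2/\pi\rfloor^d$.

Let $\varphi\in V$ have norm one. Then $\|\nabla\varphi\|_2\le\sqrt d\,\kappa N$, so three quarters of the energy of $\widehat\varphi$ lie in $|\xi|\le2\sqrt d\,\kappa N$. By Plancherel's theorem, the function
$$\alpha\mapsto\int E(\alpha+\beta)\varphi(\beta)\,d\beta$$
has norm at least $c_2e^{-C_2\kappa N}$ in $L^2(\mathbb R^d)$.

Outside $[-2N,2N]^d$ this function only involves values $E(z)$ with $\|z\|_\infty>N$. By Young's inequality its norm there is $O(e^{-c_3N})$, with $c_3>0$ independent of $\kappa$. Choose $\kappa$ so that $C_2\kappa<\min(c_3,1)/2$. For large $N$, the norm inside the cube is then at least $e^{-N}$. The min-max principle concludes. ■

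## 5. Signs

We now show that the signs of a WA can be made constant, provided that its absolute value varies slowly.

**Proposition 5** *For every $K$ there is a constant $C$ with the following property. Let $f$ be a WA with $D\ge2$ states, let $R\ge D^C$ be an integer, and put*
$$F(n)=f(a^{n_1}b\,a^{n_2}b\cdots a^{n_K}b),\qquad n\in\{0,\dots,3R\}^K.$$
*Suppose that $F$ never vanishes, and that $|F(n')|\le(1+D^{-C})|F(n)|$ for all neighbouring points $n,n'$. Then there are a positive integer $P\le\exp(C\log^7D)$ and $n^*\in\mathbb Z^K$ such that $F$ has constant sign on*
$$(n^*+P\mathbb Z^K)\cap[R,2R]^K.$$

The statement is related to Szegő's periodicity theorem for sequences with finitely many values; see Borichev et al. (2018) for a modern account. Periodicity alone would not suffice here, since the logarithm of the period can be a power of $D$. We need a modulus whose logarithm is $D^{o(1)}$.

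First we bound the coefficients of an exponential polynomial.

**Lemma 6** *Let $\Lambda$ be a set of at most $M$ roots of unity, each of order at most $M$. For $\lambda\in\Lambda^K$, let $g_\lambda$ be a polynomial of degree at most $M$ in each variable, and write $\lambda^n=\prod_j\lambda_j^{n_j}$. Suppose that $|\sum_\lambda g_\lambda(n)\lambda^n|\le1$ at the integer points of a cube with integer corners and side $J\ge16M^6$. Then $|g_\lambda|\le2^K$ on the whole cube.*

**Proof** It suffices to treat $K=1$ and to apply the result one variable at a time. Let $B=|g_\lambda(x)|$ be the maximum over all $\lambda$ and all points $x$ of the interval.

Choose $J_0=2M^3$ consecutive integers $t$ of the interval, all within $J_0$ of $x$. Average $\lambda^{-t}\sum_{\lambda'}g_{\lambda'}(t)\lambda'^t$ over them. By (M), replacing every $g_{\lambda'}(t)$ by $g_{\lambda'}(x)$ costs at most $2M^3BJ_0/J\le B/4$. For $\lambda'\ne\lambda$ one has $|\lambda'/\lambda-1|\ge4/M^2$. The corresponding geometric sums thus contribute at most $M^3B/(2J_0)=B/4$ in total. Hence $B\le1+B/2$. ■

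**Proof [of Proposition 5]** Let $s=\operatorname{sign}F$, let $S_j$ be the unit shift of coordinate $j$, and put $m=10D^2$. The constant $C$ is taken large enough in each step.

*Step 1: the signs satisfy an exact recurrence.* To a real polynomial $\psi$ of degree less than $m$, associate the vector
$$\Phi(\psi)=\Big(\frac{(\psi(S_j)F)(n)}{|F(n)|}\Big)_{j,n},$$
indexed by the pairs with $n_j\le3R-m+1$. It depends linearly on the matrix $\psi(M_a)$. By the Cayley–Hamilton theorem, these vectors lie in a space of dimension at most $D$.

For $0\le i<m$, the hypothesis gives
$$\Big|\frac{(S_j^iF)(n)}{|F(n)|}-(S_j^is)(n)\Big|\le\frac1{4m}.\tag{2}$$
We apply the pigeonhole argument of Siegel's lemma. The $2^m$ polynomials with coefficients in $\{0,1\}$ have $\|\Phi(\psi)\|_\infty\le2m$. In dimension $D$, a ball of radius $2m$ contains at most $(1+8m)^D<2^m$ points at mutual distances greater than $1/2$. Taking a difference, we find $\psi\ne0$ with coefficients in $\{0,\pm1\}$ and $\|\Phi(\psi)\|_\infty\le1/2$.

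By (2), $|(\psi(S_j)s)(n)|\le3/4$. This number is an integer, so it is zero.

Divide $\psi$ by a signed power of its variable, so that it is monic with constant term $\pm1$. On every line parallel to an axis, the restriction of $s$ to $[m,3R-m]$ now extends to an integer sequence $\tilde s$ on $\mathbb Z$ with $\psi(S)\tilde s=0$.

*Step 2: only roots of unity occur.* By Cauchy's bound, the roots of $\psi$ have modulus at most $2$. The coefficients of any monic complex divisor of $\psi$ therefore have absolute sum at most $3^m$.

Let $\phi$ be a monic irreducible factor of $\psi$ over $\mathbb Q$ which is not cyclotomic. By (BM) it has a root $\lambda$ with $|\lambda|\ge1+c/m^3$. On any line, put
$$\omega(t)=\Big(\frac{\psi(S)}{S-\lambda}\,\tilde s\Big)(t).$$
Then $\omega(t)=\lambda^{t-m}\omega(m)$, and $|\omega(t)|\le3^m$ for $m\le t\le2R$.

The number $\omega(m)$ belongs to $\mathbb Z[\lambda]$. Its conjugates are obtained by replacing $\lambda$ with the other roots of $\phi$, so they are also bounded by $3^m$. If $\omega(m)\ne0$, its norm is a nonzero integer, and thus $|\omega(m)|\ge3^{-m^2}$. This gives $(1+c/m^3)^R\le3^{m^2+m}$, which contradicts $R\ge D^C$.

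Hence $\omega$ and all its conjugates vanish. In other words, $\psi(X)/(X-\lambda')$ annihilates $\tilde s$ for every root $\lambda'$ of $\phi$. So does the greatest common divisor of these polynomials, which is $\psi/\phi$. This holds on every line. Repeating the argument, we may assume that $\psi$ is a product of cyclotomic polynomials.

Let $\Lambda$ be its set of roots. Then $|\Lambda|\le m$. Their orders are at most $2m^2$, because Euler's function of $q$ is at least $\sqrt{q/2}$. Solving the recurrence in each coordinate gives
$$s(n)=\sum_{\lambda\in\Lambda^K}g_\lambda(n)\lambda^n\qquad\text{on }[R,2R]^K\cap\mathbb Z^K,$$
where each $g_\lambda$ has degree less than $m$ in each variable.

*Step 3: the signs are periodic.* Put $M=4m^4$ and $J=16M^6$. By Lemma 6, $|g_\lambda|\le2^K$ on $[R,2R]^K$. By (M), the partial derivatives of $g_\lambda$ are at most $2^{K+1}m^2/R$ there. For an integer point $u$ of this cube, freeze the coefficients:
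$$\sigma_u(n)=\sum_\lambda g_\lambda(u)\lambda^n,\qquad n\in\mathbb Z^K.$$
On a subcube of side $J$ containing $u$,
$$|\sigma_u-s|\le\eta:=2^{K+1}Km^{K+2}J/R,$$
and so $|\sigma_u^2-1|\le3\eta$ there.

In each coordinate, the exponential sum $\sigma_u^2-1$ involves at most $m^2$ roots of unity, of orders at most $M$. Lemma 6 bounds each of its coefficients by $3\cdot2^K\eta$. Therefore
$$|\sigma_u^2-1|\le3\cdot2^Km^{2K}\eta\le1/100\qquad\text{on all of }\mathbb Z^K.$$
Thus $\sigma_u$ is everywhere within $1/100$ of a function $\bar s_u:\mathbb Z^K\to\{\pm1\}$.

For neighbouring $u,u'$ one has $|\sigma_u-\sigma_{u'}|\le\eta$ everywhere, so $\bar s_u=\bar s_{u'}$. Call this common function $\bar s$. Since $s(u)=\sigma_u(u)$, we have $s=\bar s$ on the cube.

*Step 4: a few congruences fix the sign.* Fix one point $u$. For every coordinate $j$, prime $\pi$ and integer $i\ge0$ with $\pi^{i+1}\le2m^2$, consider digit number $i$ of $n_j$ in base $\pi$. These digits determine $\sigma_u(n)$, and hence $\bar s(n)$. By the Chinese remainder theorem, all combinations of digits occur.

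Encode each digit through a surjection $\{0,1\}^{\lceil\log_2\pi\rceil}\to\{0,\dots,\pi-1\}$. Then $\bar s$ becomes a function on a full Boolean cube. If $\lambda_j$ has order $q$, then $\lambda_j^{n_j}$ depends on at most $2\log_2q$ bits. Hence $\operatorname{Re}\sigma_u$ is a polynomial of degree at most $2K\log_2(2m^2)$ in the bits, and it approximates $\bar s$ within $1/100$.

By (DT), $\bar s$ has a decision tree of depth $O(\log^6D)$. Follow this tree on an encoding of any point $n^*$. Let $P$ be the product of the numbers $\pi^{i+1}$ for the digits which it inspects. Then $P\le(2m^2)^{O(\log^6D)}$. Every $n\equiv n^*\pmod P$ has the same inspected digits, so it has an encoding which reaches the same leaf. ■

## 6. Lower Bound

**Proof [of Theorem 2, part 2]** Let $N$ be a large integer, and put $h=1/\lceil e^{15N}\rceil$ and $R=6N/h$.

*The automaton.* The states are the elements of $\mathbb Z/r\mathbb Z$. In state $i$ the automaton:

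- emits $a$ and stays, with probability $1-2h$ if $i\ne0$, and $(1-2h)e^{-h}$ if $i=0$;
- emits $b$ and moves to $i+1$, with probability $h$;
- stops with the remaining probability $\boldsymbol T_i\ge h$.

Thus $\ell\le1/h$. Take $\boldsymbol I_i=\gamma/\boldsymbol T_i$, where $\gamma\ge h/r$ is the normalizing constant.

Let $w(n)=a^{n_1}b\cdots a^{n_{2r}}b$. Each initial state gives one path for this string. The path returns to its start. It is in state $0$ during exactly two runs of $a$, numbered $j$ and $j+r$ for some $j\le r$. Therefore
$$p(w(n))=\gamma h^{2r}(1-2h)^{\sum_jn_j}\sum_{j=1}^re^{-h(n_j+n_{j+r})}.\tag{3}$$
On $\{0,\dots,3R\}^{2r}$, it follows that $\sqrt{p(w(n))}\ge e^{-C_0N}$ for a constant $C_0$. Its values at neighbouring points have ratio $1+O(h)$.

*Removing the signs.* Suppose that a WA $f$ with $D$ states satisfies
$$\big\|\sqrt p-|f|\big\|\le he^{-C_0N}.\tag{4}$$
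We show that $D\ge cN^{2d}$. We may assume $2\le D\le N^{2d}$.

By (4), $|f(w(n))|$ equals $\sqrt{p(w(n))}$ up to relative error $h$ on the whole cube. For large $N$, Proposition 5 applies with $K=2r$ and gives $P\le e^N$. After possibly replacing $f$ by $-f$, we have $f(w(n))>0$ on $(n^*+P\mathbb Z^{2r})\cap[R,2R]^{2r}$.

Fix $n_r$ and $n_{2r}$ in their residue classes, within $P$ of $3R/2$. For $j\le d$ put
$$\alpha_j=h(n_r-n_j),\qquad\beta_j=h(n_{2r}-n_{j+r}).$$
These vectors range over two grids of step $hP\le e^{-14N}$, each covering $[-2N-1,2N+1]^d$.

Cut $w(n)$ after the $r$-th letter $b$. The prefix is determined by $\alpha$ and the suffix by $\beta$. By (3), $\sqrt{p(w(n))}$ equals $G(\alpha+\beta)$ times a row factor and a column factor. Divide $f(w(n))$ by these factors, and extend the result by rounding to the nearest grid points. Since $\log G$ is Lipschitz, we obtain a kernel $Y$ of rank at most $D$ with
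$$Y(\alpha,\beta)=G(\alpha+\beta)\big(1+O(e^{-14N})\big),\qquad\alpha,\beta\in[-2N-1,2N+1]^d.$$

*The rank.* Let $G'$ be the derivative of $G$ in the direction $\mathbf 1=(1,\dots,1)$. Then $1/G=G-2G'$. Also $|G''|\le G=O(e^{2N})$ on our domain. With $t=e^{-7N}$, the kernel
$$Y(\alpha,\beta)-\frac2t\big(Y(\alpha+t\mathbf 1,\beta)-Y(\alpha,\beta)\big)$$
is therefore within $O(e^{-5N})$ of $1/G(\alpha+\beta)$ for $\alpha,\beta\in[-2N,2N]^d$. Its rows are combinations of rows of $Y$, so its rank is at most $D$.

Multiply it by $\exp(\frac1{2r}\sum_j(\alpha_j+\beta_j))\le e^{2N}$, which preserves the rank. The result is uniformly within $O(e^{-3N})$ of $E(\alpha+\beta)$. The error in operator norm is $O(N^de^{-3N})<e^{-N}$. Proposition 4 gives $D\ge cN^{2d}$.

Finally, take $N=\lfloor\log(1/\varepsilon)/C'\rfloor$ with $C'$ large. Then $\ell\le1/\varepsilon$. By (1), any QWA within total variation $\varepsilon$ of $p$ satisfies (4) after normalization. ■

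## 7. Large Number of States

### 7.1. Upper Bound

Proposition 3 is exponential in $r$. At moderate accuracy this can be avoided. We keep the notation $\delta,L$ of section 3.

**Theorem 7** *For every $r$-state PA, $e_D(H_{\sqrt p})\le\varepsilon$ for some $D\le\exp(Cr^{1/3}L^3)$, where $C$ is absolute. In particular, $p$ is within total variation $\varepsilon$ of a QWA with $D$ states.*

We first approximate set disjointness. The proof combines the universe reduction of Babai et al. (1986) with Chebyshev approximation. Related quantum protocols are studied by Bottesch et al. (2015).

**Lemma 8** *Let $A,B$ be independent random subsets of $\{1,\dots,n\}$, and let $0<\eta\le1/2$. The kernel $\mathbf 1[A\cap B=\emptyset]$ is within $\eta$ in $L^2$ of a kernel of rank $\exp(O(n^{1/3}\log^2(n/\eta)))$.*

**Proof** Put $k=\lceil n^{2/3}\rceil$ and $m=\lceil2n/\eta^2\rceil$. Draw independent copies $B_1,\dots,B_m$ of $B$. Given $A$, start from $U=\{1,\dots,n\}$ and scan the copies in order. Remove $B_i$ from $U$ whenever $B_i\cap A=\emptyset$ and $|B_i\cap U|>k$.

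Always $A\subseteq U$, and there are at most $n/k$ removals. The probability that a fresh copy triggers a removal can only decrease as $U$ shrinks. Its expected final value is therefore at most $n/(km)\le\eta^2/2$. Fix copies for which this bound holds on average over $A$. The final set $U(A)$ then takes at most $(m+1)^{n/k}$ values.

A rescaled Chebyshev polynomial $\tau$ of degree $O(\sqrt k\log(1/\eta))$ has $\tau(0)=1$ and $|\tau|\le\eta/2$ on $[1,k]$. Use the kernel
$$\mathbf 1\big[|B\cap U(A)|\le k\big]\;\tau(|A\cap B|).$$
Its mean squared error is at most $\eta^2/2+\eta^2/4$. On the rows with a given $U$, its rank is at most $(n+1)^{\deg\tau}$. ■

**Proof [of Theorem 7]** We make four approximations to $\sqrt{\langle x,y\rangle}$, each with error at most $\delta/4$.

First, round all coordinates down to $L+3$ binary places. The inner product becomes
$$t=\sum_{e\in A(x)\cap B(y)}\omega_e\in[0,1].$$
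Here $e=(i,j,j')$ consists of a state and two binary positions, and $\omega_e=2^{-j-j'}$. The set $A(x)$ contains $e$ when digit $j$ of $x_i$ is one. The set $B(y)$ contains $e$ when digit $j'$ of $y_i$ is one. There are $n=r(L+4)^2$ indices.

Second, restrict the integral
$$\sqrt t=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-st})s^{-3/2}\,ds$$
to $s\in[\delta^2/32,\,32/\delta^2]$. The remaining measure has mass $W\le4/\delta$. Given $s$, let a random set $Z$ contain each $e$ independently with probability $1-e^{-s\omega_e}$. Then $e^{-st}=\Pr[Z\cap A(x)\cap B(y)=\emptyset]$. So the restricted integral is $W$ times an average of the kernels $1-\mathbf 1[Z\cap A(x)\cap B(y)=\emptyset]$.

Third, replace this average by $\lceil256/\delta^4\rceil$ samples. By the variance bound, some choice of samples has $L^2$ error at most $\delta/4$.

Fourth, apply Lemma 8 to each sample with $\eta=\delta^2/16$. The total rank is $\exp(O(n^{1/3}L^2))$. ■

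### 7.2. Nonnegative Roots

Deterministic PAs are QWAs with the same number of states and a nonnegative root (Bailly (2011), Proposition 3). For general PAs this fails even approximately, and even with a polynomial increase in size.

**Proposition 9** *For infinitely many $r$, there is an $r$-state PA $p$ on binary strings of length at most $r$ with the following property. Every nonnegative series $f$ with $0<\|f\|<\infty$, computed by a WA with at most $r^{(\log_2r)/200}$ states, has $\mathrm{TV}(p,p_f)\ge1-r^{-1/20}$.*

**Proof** Let $m$ be large. A block consists of $x=(x_1,\dots,x_m)$ followed by $y=(y_1,e_1,\dots,y_m,e_m)$, with $x_i,y_i\in\{0,1\}^m$ and $e_i\in\{0,1\}$. Put $z_i=(-1)^{x_i\cdot y_i+e_i}$. Give the block the density $\rho=1+\frac1{2m}\sum_iz_i$ with respect to the uniform distribution.

A PA generates a block by choosing $i$, remembering $x_i$, and biasing $e_i$. This takes $O(m^32^m)$ states. Let $p$ consist of $n=2^{8m}$ independent blocks. Then $r=2^{10m}$ states suffice.

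For one block we use the generalized discrepancy argument (see Sherstov (2011)). Let $\chi=\prod_iz_i$, and take norms and expectations under the uniform distribution. The mixed derivative $\partial_{z_1}\cdots\partial_{z_m}\sqrt\rho$ has constant sign on $[-1,1]^m$. Its average over this cube is $\mathbb E[\chi\sqrt\rho]$. Thus, for large $m$,
$$\kappa:=|\mathbb E[\chi\sqrt\rho]|\ge\frac{m!}{(2m)^m}\Big|\binom{1/2}m\Big|\Big(\frac23\Big)^m\ge9^{-m}.$$
The rows of $\chi$ are orthogonal, so its normalized operator norm is $2^{-m^2/2}$. A kernel $Y$ of rank at most $2^{m^2/2}$ therefore satisfies
$$|\mathbb E[\chi Y]|\le2^{-m^2/4}\|Y\|\le\tfrac\kappa2\|Y\|.$$
If $Y=t\sqrt\rho+Y^\perp$ with $Y^\perp$ orthogonal to $\sqrt\rho$, it follows that $\|Y^\perp\|\ge\kappa|t|/3$.

Now let $f$ have at most $2^{m^2/2}$ states, with $\|f\|=1$, and put $t=\langle f,\sqrt p\rangle$. Restrict $f$ to the strings of $n$ blocks. Contract every block except the $i$-th with the square root of the block distribution. This leaves a matrix of rank at most $2^{m^2/2}$, whose coefficient on that square root is $t$.

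The $n$ remainders correspond to mutually orthogonal components of $f$. Hence $n\kappa^2t^2/9\le1$, and $t\le2^{-m/2}$. Since $f\ge0$, we have $1-\mathrm{TV}(p,p_f)\le t$. ■

## 8. Spectral Algorithm and Likelihood

The upper bounds concern the Hankel matrix of the positive root, which is the matrix that the quadratic spectral algorithm estimates. They give a guarantee for that algorithm on any HMM, with no condition on singular values.

**Corollary 10** *Let $D$ be given by Proposition 3 or Theorem 7. Run Algorithm 1 of Bailly (2011) on an i.i.d. sample $S$, with all the prefixes and suffixes of $S$. Use dimension $D$, or the empirical rank if it is smaller. The output $f_S$ satisfies*
$$\|\sqrt p-f_S\|\le\varepsilon+2\Delta_S,\qquad\Delta_S=\|H_{\sqrt p}-H_{\sqrt{p_S}}\|_F,$$
*and $\Delta_S\to0$ almost surely.*

**Proof** With these prefixes and suffixes, the algorithm compresses the operators $\dot x$ to the leading right singular space. It therefore returns the automaton of Lemma 1 for $g=\sqrt{p_S}$. Now $e_D(H_{\sqrt{p_S}})\le\varepsilon+\Delta_S$ and $\|\sqrt p-\sqrt{p_S}\|\le\Delta_S$. Finally,
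$$\Delta_S^2\le\sum_w(|w|+1)\,|p(w)-p_S(w)|,$$
which tends to zero by the law of large numbers and Scheffé's lemma. ■

The same rate governs the best achievable likelihood.

**Corollary 11** *Fix an alphabet with at least two letters. Theorem 2 remains true with $\mathrm{KL}(p\,\|\,p_f)$ in place of total variation, and $\ell_2=(\mathbb E_p(|w|+1)^2)^{1/2}$ in place of $\ell$.*

**Proof** The lower bound follows from Pinsker's inequality, since the automaton of section 6 has $\ell_2\le2/h$.

For the upper bound, take $\|\sqrt p-f\|\le\eta=\varepsilon^4$. The series $g(w)=2^{-1/2}(2|\Sigma|)^{-|w|/2}$ has norm one and needs one state. Put $f'=f+\xi\eta g$, with $\xi$ uniform on $[-1,1]$. Then $\|\sqrt p-f'\|\le2\eta$, and
$$\mathrm{KL}(p\,\|\,p_{f'})\le\sum_w\Big(p\ln\frac p{f'^2}-p+f'^2\Big).$$
Where $|f'|\ge\sqrt p/2$, the summand is $O((\sqrt p-|f'|)^2)$. The other strings have $p$-mass at most $16\eta^2$, and on them the summand is at most $2p\ln_+(1/|f'|)$.

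For every real $t$, $\mathbb E\ln_+^2(1/|\xi+t|)\le2$. By the Cauchy–Schwarz inequality, the expected divergence is therefore
$$O\big(\eta\,(\ln(1/\eta)+\ell_2\ln(2|\Sigma|))\big).$$
This is at most $\varepsilon$ for small $\varepsilon$, so some value of $\xi$ is suitable. ■

## 9. Conclusion and Further Work

For a fixed number of hidden states, the cost of replacing an HMM by a single real square is $\Theta(\log^{2r-2}(1/\varepsilon))$ states. The positive root attains this rate, and the quadratic spectral algorithm attains it as the sample grows. No choice of signs improves it in the worst case.

Two questions remain open. The first is the dependence on $r$ at inverse-polynomial accuracy and polynomial length. For the positive root we only place it between $r^{\Omega(\log r)}$ and $\exp(\tilde O(r^{1/3}))$. In that regime we have no superpolynomial lower bound for signed roots, because Proposition 5 requires relative accuracy $D^{-C}$.

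The second concerns complex weights. The upper bounds still apply, but Proposition 5 uses the integrality of signs. We do not know whether phases lower the exponent $2r-2$.

## References

L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. In *FOCS*, 1986.

R. Bailly. Quadratic weighted automata: spectral algorithm and likelihood maximization. In *Asian Conference on Machine Learning*, 2011.

B. Balle, P. Panangaden, and D. Precup. Singular value automata and approximate minimization. *Mathematical Structures in Computer Science*, 29, 2019.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48, 2001.

P. E. Blanksby and H. L. Montgomery. Algebraic integers near the unit circle. *Acta Arithmetica*, 18, 1971.

A. Borichev, M. Sodin, and B. Weiss. Spectra of stationary processes on $\mathbb Z$. In *50 Years with Hardy Spaces*. Birkhäuser, 2018.

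R. Bottesch, D. Gavinsky, and H. Klauck. Correlation in hard distributions in communication complexity. In *APPROX/RANDOM*, 2015.

I. Glasser, R. Sweke, N. Pancotti, J. Eisert, and J. I. Cirac. Expressive power of tensor-network factorizations for probabilistic modeling. In *NeurIPS*, 2019.

W. Hackbusch. *Hierarchical Matrices: Algorithms and Analysis*. Springer, 2015.

D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. In *COLT*, 2009.

L. Loconte, S. Mengel, and A. Vergari. Sum of squares circuits. In *AAAI*, 2025.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

I. V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33, 2011.

A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

S. Srinivasan, S. Adhikary, J. Miller, G. Rabusseau, and B. Boots. Quantum tensor networks, stochastic processes, and weighted automata. arXiv:2010.10653, 2020.

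R. Sundar and T. J. Elliott. Quantum dimension reduction of hidden Markov models. arXiv:2601.16126, 2026.

B. Wang and G. Van den Broeck. On the relationship between monotone and squared probabilistic circuits. In *AAAI*, 2025.

C. Yang, F. C. Binder, V. Narasimhachar, and M. Gu. Matrix product states for quantum stochastic modeling. *Physical Review Letters*, 121, 2018.
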